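# What It Costs to Predict Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence functions (IF) are meant to predict how a model would change if it were retrained without some of its training examples. On non-convex losses nearby training trajectories can separate exponentially fast, and this has been taken to confine IF to short training times. We study the effect of retraining averaged over random seeds and ask how many training runs it takes to predict it.

For one epoch of SGD on $n$ examples we determine the answer. Additive scores predict the effect of small random deletions for every model, and order $n$ runs suffice to find them. Order $n$ runs are also necessary in the worst case. This holds for every method, even with access to all derivatives of the losses, and already at an integrated learning rate of $O(\log n)$.

For Langevin training the cost is far lower. On arbitrary smooth bounded losses, we give an algorithm that finds all $n$ scores with a number of runs that is independent of $n$ and logarithmic in the training time. Its predictions of retraining from scratch have an error that does not grow with time. Neither convexity nor mixing is assumed.

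## 1 Introduction and related work

Influence functions [KL17] assign a score to each training example. The hope is that the sum of the scores over a group predicts the result of deleting the group and retraining. In deep networks this prediction is often poor [BPF21]. Schioppa et al. [SFTZ23] traced the failure to *parameter divergence*. They bounded the distance between the original and the retrained trajectory by an exponential of the integrated learning rate, observed such growth in practice, and concluded that IF are reliable only for a limited time.

Their analysis concerns a Taylor expansion along one trajectory. It leaves open the question that motivated it: *can any method predict retraining from scratch on a non-convex loss, at a cost far below that of retraining once per example?*

Existing guarantees do not answer this question.

- Sharp error bounds for IF need strong convexity, at least locally [RH26].
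- Differentiating through training [IE25] needs a training map that is nearly linear in the data weights.
- Gunn's deletion scheme [Gun26] has a small overhead. It assumes that the Taylor coefficients of the training map decay, which parameter divergence can violate.
- Mlodozeniec et al. [MRP+25] propose to attribute the *distribution* over seeds, a viewpoint we adopt. Their convergence theorem concerns infinitesimal perturbations and assumes that the derivative stays bounded.
- Datamodels [IPE+22] fit the scores to a very large number of retrained models.

Our first contribution is the *optimal cost of predicting retraining for SGD*. We show that sampling alone makes the seed-averaged effect of a small random deletion nearly additive, whatever the model (Theorem 1). We then prove that no method can find the scores with less work than order $n$ training runs (Theorem 2). Once the integrated learning rate is of order $\log n$, brute force is thus optimal in the worst case. To our knowledge this is the first lower bound of this kind for data attribution.

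Our second contribution is an *algorithm that escapes this bound when training has Gaussian noise* (Theorem 4). It uses only forward passes and retraining, and it does not need the test function in advance. At fixed temperature and accuracy, its number of runs is independent of $n$. The training time, the dimension and the Lipschitz constant enter only through a logarithm. The analysis rests on a Taylor expansion whose remainder is uniform in time (Theorem 3). Published sensitivity bounds for this training rule grow with time [MWZZ18] or are exponential in the inverse temperature [LLQ20].

Several ideas come from earlier work. Theorem 1 is a second-order counterpart of the assumption-free stability of bagging [SBW24]; see also [FH07]. It uses the harmonic view of datamodels from [SGBA23] and an estimator of the kind used in [FZ20]. Programming a computation into SGD, as in Theorem 2, goes back to [AS23]. Theorem 3 builds on analytic perturbation theory [Kat66] and on $L^p$ contractivity for complex times and coefficients [LP95, CD20]. Harel et al. [HWV+25] used the bounded divergence between the initialization and the Gibbs measure to obtain time-uniform generalization bounds. Theorem 4 adapts the greedy approximation argument of Jones and Barron [Bar93]. Losses at checkpoints have been used for attribution in [GWP+23, KWA+25].

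## 2 Definition of the prediction problem and notation

We have $n\ge4$ smooth losses $\ell_i:\mathbb R^d\to[0,1]$ and a measurable test function $f:\mathbb R^d\to[-1,1]$. For $S\subset[n]$, let $F(S)$ be the expectation of $f(\theta_T)$ when the model is retrained from scratch without $S$.

An attribution method does some computation and outputs a predictor $\hat F$, before seeing $S$. The predictor is *additive* if $\hat F(S)=\sum_{i\in S}\hat s_i$. Only differences between datasets matter, so we measure the error by
$$\operatorname{Err}(\hat F)=\mathbb E\,\operatorname{Var}_S\big(F(S)-\hat F(S)\big),$$
where $S$ is a random deletion and $\mathbb E$ averages over the method. We consider two training rules.

**SGD.** Indices $i_0,\dots,i_{T-1}$ are drawn independently and uniformly from $[n]\setminus S$, and
$$\theta_{t+1}=\theta_t-\eta\nabla\ell_{i_t}(\theta_t).$$
Here $S$ is a uniform subset of size $k$, with $1\le k\le n/2$.

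**Langevin training.** Fix an inverse temperature $\beta\ge2$ and a weight decay $\lambda>0$. Training on a loss $L$ means
$$d\theta_t=-(\nabla L(\theta_t)+\lambda\theta_t)\,dt+\sqrt{2/\beta}\,dW_t,\qquad \theta_0\sim\pi=\mathcal N\big(0,(\beta\lambda)^{-1}\mathrm{Id}\big).\tag{1}$$
To delete $S$ we train on $L_S=\frac1n\sum_{i\notin S}\ell_i$. Each example is deleted independently with probability $q$, and we write $k=qn$. We assume $\|\nabla\ell_i\|\le G$ for some finite $G$.

A *perturbation* is a smooth function $\varphi$ such that $\varphi$ and $\nabla\varphi$ are bounded. We write $\Phi_L(\varphi)$ for the expectation of $f(\theta_T)$ when (1) is run on $L+\varphi$.

Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Obstacles to predicting retraining

### 3.1 Obstacle #1: Accurate scores may not exist

For a fixed seed and Hessians bounded by $A$, a perturbation can be amplified by $e^{A\tau}$, where $\tau$ is the integrated learning rate. The Taylor expansion in a weight of size $1/n$ can then fail once $A\tau$ is of order $\log n$. Averaging over seeds does not obviously help, because the effects of different examples may interact.

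### 3.2 Obstacle #2: Averaging a derivative can take too many runs

Suppose that the derivative of the seed average does predict retraining. Estimating it by differentiating through training gives a variance bound of order $e^{2A\tau}$. For (1), the likelihood-ratio estimator [Gly90] reduces this to order $\beta G^2T$. That is still very large on non-convex losses, where leaving a basin can take a time exponential in $\beta$.

### 3.3 Obstacle #3: A run returns one number, and there are $n$ scores

Retraining avoids derivatives, but each run gives a single noisy value of $f$. To use fewer than $n$ runs, a method must learn something about one example from experiments on the others.

## 4 Addressing the obstacles

*The four theorems are proved in the Appendix.*

### 4.1 For SGD, sampling removes Obstacle #1

Let
$$m=(n-k)\Big(1-\frac1{n-k}\Big)^T$$
be the expected number of retained examples that are never drawn.

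**Theorem 1.** *Let the trained model be any function of the drawn indices and of independent randomness. Then:*

1. *$\operatorname{Var}_SF\le k/m$.*
2. *Some additive predictor has $\operatorname{Err}\le(k/m)^2$.*
3. *From $M$ training runs one can compute an additive predictor with*
$$\operatorname{Err}\le\Big(\frac km\Big)^2+\frac{2kn}{mM}.$$

The theorem covers every architecture, batch size and optimizer. For one epoch, $T=n$, we have $m\ge cn$. The variance to be explained is then at most of order $k/n$, and its non-additive part is at most of order $k^2/n^2$. Taking the better of part 3 and the zero predictor gives
$$\operatorname{Err}\le \frac{Ck}{\max(n,M)}\qquad\text{for }M\le n^2/k.\tag{2}$$

### 4.2 For SGD, no method overcomes Obstacles #2–#3

The estimator behind (2) never looks inside the model, so one might expect gradients and Hessians to help. We therefore allow a method to make adaptive *queries*. A query $(i,\theta)$ returns the value and *all derivatives* of $\ell_i$ at $\theta$, and $\theta$ need not lie on a trajectory. The method knows $f$ and the training rule, and all other computation is free. One epoch of training costs $n$ queries. So does differentiating through that epoch to any order, or forming a full Hessian.

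**Theorem 2.** *For each integer $p\ge2$ there are constants $C_p,n_p$ with the following property. Let $n\ge n_p$ be a multiple of 4 and let $1\le M\le n^3$. Consider SGD with $T=n$, $\eta=C_p(\log n)/n$ and $\theta_0=0$.*

*There is a distribution over problems, in which all derivatives of $f$ and of the $\ell_i$ up to order $p$ have operator norm at most 1, such that every randomized method making at most $Mn$ queries has*
$$\operatorname{Err}(\hat F)\ge\frac{ck}{\max(n,M)}\qquad\text{for all }1\le k\le n/2.$$
*Here the error is also averaged over the problem, and $\hat F$ need not be additive. If $k=o(n)$ and $M=o(n)$, then*
$$\operatorname{Err}(\hat F)\ge(1-o(1))\,\mathbb E\operatorname{Var}_SF.$$

Hence (2) is the minimax rate. With $o(n)$ runs no method explains a constant fraction of the effect of a small deletion, although additive scores explain nearly all of it. The hard distribution does not depend on $k$. Conditioning on $|S|$ therefore gives the first bound for independent deletions with $q\le1/2$ as well.

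The integrated learning rate $\eta T=C_p\log n$ has the smallest possible order. Indeed, exchanging one element of $S$ changes at most two draws on average, and so changes $F$ by at most $4\eta e^{\eta T}$. Exposing the elements of $S$ one at a time gives $\operatorname{Var}_SF\le16k\eta^2e^{2\eta T}$. This is $o(k/n)$ when $\eta T\le0.49\log n$.

### 4.3 For Langevin training, Obstacle #1 does not grow with time

Set
$$r=\frac1{8\beta^{3/2}}.$$

**Theorem 3.** *Let $L:\mathbb R^d\to[0,1]$ be smooth with bounded gradient, and let $T\ge0$. The derivative $I_L(\varphi)=\frac{d}{dt}\Phi_L(t\varphi)\big|_{t=0}$ exists and is linear in the perturbation $\varphi$. If $\|\varphi\|_\infty\le ur$ with $u\le1/2$, then*
$$|I_L(\varphi)|\le7u,\qquad|\Phi_L(\varphi)-\Phi_L(0)-I_L(\varphi)|\le14u^2,\tag{3}$$
$$\Big|\tfrac12\big(\Phi_L(\varphi)-\Phi_L(-\varphi)\big)-I_L(\varphi)\Big|\le10u^3.\tag{4}$$

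We define the *influence scores* by
$$s_i=-\frac1n\,\mathbb E_S\,I_{L_S}(\ell_i).$$
For $q=0$ they are derivatives at the full dataset. In that case (3) shows that, at every time $T$ and for *every* set with $|S|\le rn/2$,
$$\Big|F(S)-F(\emptyset)-\sum_{i\in S}s_i\Big|\le\frac{896\,\beta^3|S|^2}{n^2}.$$

### 4.4 For Langevin training, logarithmically many runs overcome Obstacles #2–#3

The algorithm relies on two observations.

First, the radius $r$ does not depend on $n$. We can give one example a weight much larger than $1/n$, which lifts its effect above the seed noise, and still remain in the linear regime.

Second, a perturbation has little influence unless it is large somewhere on a likely trajectory. By duality, the vector of scores is then close to a combination of the loss vectors
$$\ell(\theta)=(\ell_1(\theta),\dots,\ell_n(\theta))$$
seen in a few runs. The coefficients have bounded $\ell_1$ norm, so they can be learned from experiments on a few examples.

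**Algorithm.** Fix $\varepsilon\in(0,1]$ and put $u=\sqrt\varepsilon/2$. A *run with perturbation $\varphi$* draws a fresh set $S$ and a fresh seed, and trains on $L_S+\varphi$.

1. Perform $M_0=\lceil128\varepsilon^{-4}\rceil$ unperturbed runs. Save a checkpoint at the start of each run, and whenever $\theta$ reaches distance $\varepsilon/G$ from the last checkpoint. Let $N$ be the total number of checkpoints. Let $\mathcal H$ be the convex hull of the vectors $\pm\ell(\theta)$ at these checkpoints.
2. For $j=1,\dots,M_1=\lceil8\varepsilon^{-5}\log(2N)\rceil$, draw $i_j$ uniformly from $[n]$. Perform two runs with perturbations $\pm ur\ell_{i_j}$ and keep the final models $\theta_j^\pm$.
3. Given $f$, set $Y_j=(f(\theta_j^+)-f(\theta_j^-))/(14u)$ and solve
$$\hat h=\arg\min_{h\in\mathcal H}\Big[\frac1n\sum_ih_i^2-\frac2{M_1}\sum_jY_jh_{i_j}\Big].$$
Output $\hat s_i=-7\hat h_i/(rn)$.

All the training takes place in steps 1 and 2, which do not involve $f$.

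**Theorem 4.** *For every $T\ge0$, $q\in[0,1)$ and test function $f$:*

1. *The expected number of runs is at most*
$$C\varepsilon^{-5}\log\frac{2+T+d+G+\lambda}{\varepsilon}.$$
2. *The scores satisfy*
$$\Big(\mathbb E\,\frac1n\sum_i(\hat s_i-s_i)^2\Big)^{1/2}\le\frac{224\,\varepsilon\beta^{3/2}}n.$$
3. *If $n\ge32\beta^{3/2}$ and $k=qn\ge1$, the additive predictor with these scores has*
$$\operatorname{Err}\le C\Big(\varepsilon^2\frac{k\beta^3}{n^2}+\frac{k^2\beta^6}{n^4}\Big).$$

Part 3 allows $q=1/2$, the usual setting of datamodels.

> **Consequences.**
> 1. Divergence of trajectories does not by itself rule out predicting retraining from scratch.
> 2. For SGD it can make the prediction as expensive as $n$ retrainings. A guarantee for a cheaper method must assume more than smoothness.
> 3. Gaussian noise at a fixed temperature is enough for such a guarantee. The training time then enters the number of runs only through its logarithm.

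## 5 Illustrating the theory

### 5.1 Illustrating the scores

The scores of Section 4.3 are familiar objects. Suppose that $L$ and $\varphi$ have bounded Hessians and that $f$ has a bounded continuous gradient. Differentiating (1) and using dominated convergence gives
$$I_L(\varphi)=\mathbb E[\nabla f(\theta_T)\cdot v_T],\qquad\dot v_t=-(\nabla^2L(\theta_t)+\lambda)v_t-\nabla\varphi(\theta_t),\quad v_0=0.$$
This is the continuous-time form of the recursion in [SFTZ23, Theorem 2]. Even when $v_T$ grows exponentially, the expectation stays bounded and predicts retraining.

As $T\to\infty$, the law of $\theta_T$ converges in total variation to the Gibbs measure $\mu\propto e^{-\beta L}\pi$. Because (3) is uniform in $T$, this limit commutes with differentiation. Hence $I_L(\varphi)\to-\beta\operatorname{Cov}_\mu(f,\varphi)$, which is the Bayesian influence function [KWA+25]. Theorem 4 also applies long before this equilibrium is reached.

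### 5.2 Illustrating the costs

In classical statistics the scores have size $1/n$. The table shows the number of runs needed for an error at that scale, that is, for $\operatorname{Err}$ equal to a small fixed multiple of $k/n^2$. We hold $\beta,\lambda,G$ and $A$ fixed and take $n$ large.

| Training rule | Method | Number of runs |
|---|---|---|
| SGD, one epoch | any method, worst case | $\Omega(n^2)$ |
| Langevin | averaged derivative through training | $e^{O(T)}$ |
| Langevin | likelihood ratio | $O(T)$ |
| Langevin | Theorem 4 | $O(\log(T+d))$ |

## 6 Limitations

All our predictions concern averages over seeds. The error bounds are absolute, so they say little when the true effect is much smaller than they are.

Theorem 1 needs sampling with replacement and becomes vacuous after about $\log(n/k)$ epochs. Theorem 2 is an oracle lower bound for constructed losses. It does not show that a particular architecture is hard.

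Theorems 3 and 4 concern bounded losses in continuous time, and they are informative only when $\beta\ll n^{2/3}$. The guarantee of Theorem 4 is an average over examples, and the algorithm stores $n$ losses per checkpoint. We have not optimized the power of $\varepsilon$, located the noise level at which attribution becomes hard, or run experiments.

## 7 Conclusions

Whether retraining can be predicted depends on two things: whether accurate scores exist, and what it costs to find them. For the two training rules studied here, the scores exist well past the time at which trajectories can diverge. Their costs are very different. SGD can hide them so well that brute force is optimal, while for Langevin training logarithmically many runs reveal all of them.

## Appendix A: Proof of Theorem 1

We must bound the variance of $F$, its non-additive part, and the error of an estimator. All three follow from the spectrum of one operator.

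Let $U\supset S$ be the set of indices never drawn, and write $|U|=k+Z$. The law of $Z$ does not depend on $S$, and $\mathbb EZ=m$. Given the draws and the remaining training randomness, $S$ is a uniform $k$-subset of $U$.

Indicators of empty bins are negatively associated [DR98], so $\mathbb E\,t^Z\le e^{-m(1-t)}$ for $t\in[0,1]$. Integrating against $dt$ and $(1-t)\,dt$ gives
$$\mathbb E\frac1{Z+1}\le\frac1m,\qquad\mathbb E\frac1{(Z+1)(Z+2)}\le\frac1{m^2}.\tag{5}$$

**The operator.** Let $S'$ be a fresh uniform $k$-subset of $U$, and put $Kg(S)=\mathbb E[g(S')\mid S]$. Then $K$ is self-adjoint and
$$\langle g,Kg\rangle=\mathbb E\big(\mathbb E[g(S)\mid U]\big)^2.$$
Let $\xi_B=\mathbf 1\{B\subset S\}$, and let $\mathcal P_j$ be the span of the $\xi_B$ with $|B|\le j$. The space $\mathcal P_k$ contains every function of $S$.

Write $(a)_j$ for the falling factorial. For $|B|=j\le k$,
$$\mathbb E[\xi_B(S')\mid U]=\mathbf 1\{B\subset U\}\,\frac{(k)_j}{(k+Z)_j}.$$
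Given $Z$, let $p_l$ be the probability that $l$ specified retained examples are never drawn. Then $\Pr(B\subset U\mid S,Z)=p_{|B\setminus S|}$. This is a multilinear polynomial in $(\xi_{\{i\}})_{i\in B}$, with top coefficient $\sum_l(-1)^l\binom jlp_l$. By inclusion–exclusion, that coefficient is the probability that $j$ specified retained examples are all drawn. In particular it lies in $[0,1]$.

Thus $K\xi_B-\kappa_j\xi_B\in\mathcal P_{j-1}$ for a number
$$0\le\kappa_j\le\mathbb E\frac{(k)_j}{(k+Z)_j}.$$
Since $K$ is self-adjoint, it acts as the scalar $\kappa_j$ on $\mathcal P_j\cap\mathcal P_{j-1}^\perp$. By (5), $\kappa_j\le k/m$ for $j\ge1$ and $\kappa_j\le(k/m)^2$ for $j\ge2$.

**Parts 1 and 2.** Let $g$ be the projection of $F$ onto $\mathcal P_{j-1}^\perp$, where $j\in\{1,2\}$. Then
$$\|g\|^2=\mathbb E[f(\theta_T)g(S)]=\mathbb E\big[f(\theta_T)\,\mathbb E[g(S)\mid U]\big]\le\langle g,Kg\rangle^{1/2}\le(k/m)^{j/2}\|g\|.$$

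**Part 3.** Put $v=\frac{k(n-k)}{n(n-1)}\ge\frac k{2n}$. For a vector $a$ with zero sum, a direct computation gives
$$\operatorname{Cov}_S\Big(\sum_{l\in S}a_l,\ \xi_{\{i\}}\Big)=va_i,\qquad\operatorname{Var}_S\sum_{l\in S}a_l=v\sum_la_l^2.\tag{6}$$
The best additive predictor therefore has scores
$$\frac1v\operatorname{Cov}(F,\xi_{\{i\}})=\mathbb E\Big[\frac kv\,f(\theta_T)\Big(\frac{\mathbf 1\{i\in U\}}{|U|}-\frac1n\Big)\Big].$$
Estimate this vector by averaging over $M$ independent runs, each with its own $S$. The vector inside the expectation has zero sum and squared norm at most $k^2/(v^2|U|)$. By (5), (6) and orthogonality, estimation adds at most $k^2/(vmM)\le2kn/(mM)$ to the error. ∎

## Appendix B: Proof of Theorem 2

We construct losses on which SGD records its first $J=n/4$ draws and then computes the parity of one row of a hidden table. Learning one such parity will cost a quarter of a run.

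**Step 1: the losses.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1/3,1/3]$. Extend any table $H:\mathbb Z^l\to[-1,1]$ to $\mathbb R^l$ by
$$H(x)=\sum_{w\in\mathbb Z^l}H(w)\,\chi(\|x-w\|).$$
The extension is constant near each lattice point. Its derivatives up to order $p$ are bounded in operator norm by a constant depending only on $p$. Near any given point it depends on at most one entry of the table.

We use three tables, each zero where not specified:

- $P(t)=1$ for $0\le t<J$.
- $H(t,\nu)\in\{0,1\}$ for $J\le t<2J$ and count vectors $\nu\in\mathbb N^n$ of total $J$.
- $R(2J,w)=(-1)^w$ for $w\in\mathbb Z$.

Only $H$ is unknown to the method.

Fix a smooth compactly supported $\sigma$ with $\sigma(t)=t$ on $[-1,1]$. Set $h_0=1$ and $h_{j+1}=h_j^p/n^2$. For $\theta=(\tau,x,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R\times\mathbb R$, define $f(\theta)=\sin(z/2)$ and
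$$\ell_i(\theta)=\frac12+\frac{\cos z}4-\frac1\eta\Big[h_1\sigma(\tau)+h_2\sigma(x_i)P\Big(\frac\tau{h_1}\Big)+h_3\sigma(y)H\Big(\frac\tau{h_1},\frac x{h_2}\Big)+h_4\sigma(z)R\Big(\frac\tau{h_1},\frac y{h_3}\Big)\Big].$$
In the term with prefactor $h_{j+1}$, each derivative contributes a factor of at most $O_p(1/h_j)$. So the bracket divided by $\eta$, and its derivatives up to order $p$, are $O_p(1/(\eta n^2))$. For large $n$ the losses take values in $[0,1]$ and satisfy the stated bounds.

**Step 2: the trajectory.** By induction, the arguments of the tables are always lattice points, where the gradients of the tables vanish. Hence $\tau_t=th_1$, and SGD passes through four phases.

1. During the first $J$ steps, $x$ becomes $h_2\nu$, where $\nu$ counts the draws.
2. During the next $J$ steps, $y$ becomes $h_3\sum_tH(t,\nu)$.
3. At step $2J$, $z$ moves from $0$ to $h_4O(\nu)$, where $O(\nu)=(-1)^{\sum_tH(t,\nu)}$.
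4. Each of the remaining $n/2-1$ steps maps $z$ to $z+\frac\eta4\sin z$.

In the last phase $|z|$ increases and stays below $\pi$. While $|z|\le\pi/2$, it grows by a factor of at least $1+\eta/(2\pi)$ per step. Since $h_4=n^{-O_p(1)}$, it passes $\pi/2$ if $C_p$ is large enough. Therefore
$$f(\theta_T)=\alpha\,O(\nu)$$
for a number $\alpha\in[1/\sqrt2,1]$ that depends on neither $H$ nor the draws.

**Step 3: the random table.** Let $b=(b',-b')$ with $b'$ uniform in $\{\pm1\}^{n/2}$. Set
$$a=n^{-1/2},\qquad\gamma^2=\min\Big(1,\frac n{32M}\Big).$$
Given $b$, draw the signs $O(\nu)$ independently, with means $\gamma\sin(a\,b\cdot\nu)$. Then draw the rows $H(\cdot,\nu)$ independently, each uniform subject to its parity.

For a random function $g$ of $S$, write $\|g\|_*^2=\mathbb E\operatorname{Var}_Sg$. This defines a seminorm, and $\operatorname{Err}(\hat F)=\|F-\hat F\|_*^2$.

**Step 4: $F$ is nearly linear in $b$.** Let $F_b=\mathbb E[F\mid b]$. Every count vector has probability at most $J!/(n-k)^J\le2^{-J}$. Since the $O(\nu)$ are independent given $b$,
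$$\|F-F_b\|_*\le2^{-n/8}.$$

Let $X(S)=\sum_{i\in S}b_i$. The mean of $b$ over the retained examples is $-X/(n-k)$, so
$$F_b(S)=\alpha\gamma\,g\Big(-\frac X{n-k}\Big),\qquad g(t)=\operatorname{Im}(\cos a+\mathrm it\sin a)^J.$$
The function $g$ is odd, $g'(0)=J\sin a\cos^{J-1}a\ge Ja/2$, and $|g'''|\le(Ja)^3$ on $[-1,1]$.

Put $\omega=\alpha\gamma g'(0)/(n-k)$. As $J/(n-k)\le1/2$, Taylor's theorem gives
$$|F_b+\omega X|\le\frac{\omega|X|^3}{12n}.$$
Sampling without replacement is dominated in convex order by sampling with replacement [Hoe63, Theorem 4], so $\mathbb E_SX^6\le15k^3$. By (6), $\Lambda:=\|\omega X\|_*=\omega\sqrt{vn}\ge\omega\sqrt{k/2}$. It follows that
$$\|F+\omega X\|_*\le\frac k{2n}\Lambda+2^{-n/8},\qquad\Lambda^2\ge\frac{\gamma^2k}{256\,n}.\tag{7}$$

**Step 5: the queries reveal little about $b$.** Condition on the coins of the method. Each query can be answered by reading at most one entry of $H$. Let $\mathcal T$ be the transcript of the distinct entries read.

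Given $b$ and the past, a new entry is a fair bit unless it completes its row. If it does, its Kullback–Leibler divergence from a fair bit is at most $\gamma^2$. At most $Mn/J=4M$ rows are completed. By the chain rule, the divergence of $\mathcal T$ given $b$ from a transcript of fair bits is at most $4M\gamma^2$. This also bounds the mutual information between $b$ and $\mathcal T$.

The coordinates of $b'$ are independent, so their individual mutual informations with $\mathcal T$ sum to at most $4M\gamma^2$. Pinsker's inequality then gives
$$\mathbb E\sum_{i=1}^n\big(\mathbb E[b_i\mid\mathcal T]\big)^2\le16M\gamma^2\le n/2.$$
Among predictors that depend only on $\mathcal T$, the conditional expectation minimizes the distance in $\|\cdot\|_*$. By (6),
$$\|\hat F+\omega X\|_*^2\ge\omega^2v\,(n-16M\gamma^2).$$
Together with (7), this yields
$$\sqrt{\operatorname{Err}(\hat F)}\ge\Lambda\Big(\sqrt{1-16M\gamma^2/n}-\frac k{2n}\Big)-2^{-n/8}.$$

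The factor in parentheses is at least $1/\sqrt2-1/4$. The last term is negligible because $M\le n^3$. The lower bound on $\Lambda$ in (7) now proves the first claim.

If $k=o(n)$ and $M=o(n)$, the factor tends to 1, while (7) gives $\|F\|_*\le(1+o(1))\Lambda$. This proves the second claim. ∎

## Appendix C: Proof of Theorem 3

We show that $\Phi_L$ extends holomorphically to complex perturbations of size less than $r$, where it is bounded by 7. We first prove this for reversible Markov chains and then pass to the limit.

Let $\mu$ be a probability measure and $Q$ a Markov kernel such that $\mu(dx)Q(x,dy)$ is symmetric. For a bounded symmetric complex function $a(x,y)$, define
$$A_ag(x)=\frac12\int a(x,y)\,(g(y)-g(x))\,Q(x,dy).$$

**Lemma 1.** *If $p\ge2$ and $|a-1|\le(p-1)^{-1/2}$ everywhere, then $\mathrm{Id}+A_a$ is a contraction on $L^p(\mu)$.*

*Proof.* Write $\mathbb E_\pm$ for the average over a sign. Bonami's two-point inequality [Bon70] states that, for real $s,t$,
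$$\mathbb E_\pm|s\pm t|^p\le(|s|^2+(p-1)|t|^2)^{p/2}.$$
It extends to complex $s,t$. Indeed, $|s\pm t|^2=|s|^2+|t|^2\pm2\operatorname{Re}(s\bar t)$, so by convexity the left side is largest, for given moduli, when $s\bar t$ is real. For $|\rho|^2\le1/(p-1)$ we obtain
$$\mathbb E_\pm|s\pm\rho t|^p\le(|s|^2+|t|^2)^{p/2}\le\mathbb E_\pm|s\pm t|^p.\tag{8}$$

Take $s=\frac{g(x)+g(y)}2$, $t=\frac{g(x)-g(y)}2$ and $\rho=1-a(x,y)$. Then
$$(\mathrm{Id}+A_a)g(x)=\int(s+\rho t)\,Q(x,dy).$$
Exchanging $x$ and $y$ changes only the sign of $t$. By Jensen's inequality, symmetry and (8),
$$\|(\mathrm{Id}+A_a)g\|_p^p\le\iint\mathbb E_\pm|s\pm\rho t|^p\,Q\,d\mu\le\iint\mathbb E_\pm|s\pm t|^p\,Q\,d\mu=\|g\|_p^p.\qquad∎$$

**Lemma 2.** *Let $A,B$ be bounded operators on a complex Banach space, and let $\gamma>0$. Suppose that $\|\mathrm{Id}+wA\|\le1$ whenever $|w-1|\le\gamma$, and that $\|B\|(1+\gamma)/\gamma\le1/2$. Then for every integer $t\ge0$,*
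$$\big\|\big(\mathrm{Id}+(\mathrm{Id}-B)^{-1}A\big)^t\big\|\le2(1+\|B\|).$$

*Proof.* Let $W_{j,l}$ be the sum of all words with $j$ letters $A$ and $l$ letters $B$, and put $D_l=\sum_j\binom tjW_{j,l}$. The binomial theorem and the Neumann series give
$$\big(\mathrm{Id}+(\mathrm{Id}-B)^{-1}A\big)^t=\Big(\sum_{l\ge0}D_l\Big)(\mathrm{Id}-B).$$

Let $E_l(w)$ be the sum of all words with $t$ letters $\mathrm{Id}+wA$ and $l$ letters $B$. For $|w-1|\le\gamma$ we have $\|E_l(w)\|\le\binom{t+l}l\|B\|^l$. Expanding, and counting the positions of the identity factors, gives
$$E_l(w)=\sum_j\binom{t+l}{j+l}w^jW_{j,l}.$$
Since $\binom{j+l}l\binom{t+l}{j+l}=\binom{t+l}l\binom tj$, the coefficient of $(w-1)^l$ in the polynomial $w^lE_l(w)$ is $\binom{t+l}lD_l$. Cauchy's estimate on the circle $|w-1|=\gamma$ yields
$$\|D_l\|\le\big(\|B\|(1+\gamma)/\gamma\big)^l\le2^{-l}.$$
Summing over $l$ proves the lemma. ∎

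*Proof of Theorem 3.* The case $T=0$ is trivial, so assume $T>0$.

**A reversible approximation.** Let $V=\beta(L+\lambda\|\cdot\|^2/2)$ and $\mu\propto e^{-V}$. Since $0\le L\le1$, we have $d\pi/d\mu\le e^\beta$.

Let $Q$ propose $y=x+\sqrt h\,\zeta$, with $\zeta$ uniform in $\{\pm1\}^d$, and accept with probability $e^{V(x)}/(e^{V(x)}+e^{V(y)})$. Then $\mu(dx)Q(x,dy)$ is symmetric.

For real $\varphi$, let $P_\varphi$ stay put with probability $1/2$, and otherwise apply the same rule with $V+\beta\varphi$ in place of $V$. Comparing acceptance probabilities shows that
$$P_\varphi=\mathrm{Id}+b^{-1}A_a,\qquad b=e^{-\beta\varphi},\qquad a(x,y)=\frac{e^{V(x)}+e^{V(y)}}{e^{V(x)+\beta\varphi(x)}+e^{V(y)+\beta\varphi(y)}}.$$
We use this formula to define $P_\varphi$ for complex $\varphi$ with $\|\varphi\|_\infty<r$.

**A bound for any number of steps.** Put $\delta=\beta r=1/(8\sqrt\beta)$. The number $1/a(x,y)$ is a convex combination of values of $e^{\beta\varphi}$. Hence
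$$\max(|a-1|,|b-1|)\le\frac{e^\delta-1}{2-e^\delta}\le\frac1{6\sqrt\beta}.$$
Take $p=\beta$ and $\gamma=1/(2\sqrt\beta)$. If $|w-1|\le\gamma$, then $|wa-1|\le1/\sqrt\beta$, so Lemma 1 applies to $wA_a=A_{wa}$.

Let $B$ be multiplication by $1-b$. Then $\|B\|(1+\gamma)/\gamma\le(1+\gamma)/3\le1/2$. Lemma 2 gives $\|P_\varphi^t\|\le7/3$ on $L^\beta(\mu)$, and so
$$\Big|\int P_\varphi^tf\,d\pi\Big|\le\|P_\varphi^tf\|_{L^\beta(\pi)}\le e\,\|P_\varphi^tf\|_{L^\beta(\mu)}\le7\qquad\text{for all }t,h.\tag{9}$$

**The limit.** For real $\varphi$, one step of $P_\varphi$ has size at most $\sqrt{hd}$. Locally uniformly, its mean is $-\frac h8\nabla(V+\beta\varphi)+O(h^{3/2})$ and its second moment is $\frac h4\mathrm{Id}+O(h^{3/2})$. Let each step last a time $\beta h/8$.

By [SV79, Theorem 11.2.3], chains with vanishing jumps, whose drift and covariance converge locally uniformly to those of a well-posed diffusion, converge weakly to that diffusion. Here the limit is (1) on $L+\varphi$. Thus, for continuous $f$ and $h=8T/(\beta t)$,
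$$\int P_\varphi^tf\,d\pi\to\Phi_L(\varphi)\qquad\text{as }t\to\infty.$$

Fix real perturbations $\varphi_1,\varphi_2$, and let $\varphi=z_1\varphi_1+z_2\varphi_2$. The integrals in (9) are holomorphic on the convex domain $\{z\in\mathbb C^2:\|\varphi\|_\infty<r\}$, and they converge at its real points. By Montel's theorem, $\Phi_L$ has a holomorphic extension to this domain, bounded by 7.

By dominated convergence and Montel's theorem, the class of test functions with this property is closed under pointwise limits. It therefore contains every Borel $f$ with $|f|\le1$.

Differentiability at $z=0$ shows that $I_L$ exists and is linear. If $\|\varphi\|_\infty\le ur$, Cauchy's estimate bounds the $j$th Taylor coefficient of $z\mapsto\Phi_L(z\varphi)$ by $7u^j$. Taking $j=1$, summing over $j\ge2$, and summing over odd $j\ge3$ gives (3) and (4). ∎

## Appendix D: Proof of Theorem 4

We bound in turn the error of the scores, the error of the predictions, and the number of runs.

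On $\mathbb R^n$ we use the inner product $\langle a,b\rangle=\frac1n\sum_ia_ib_i$ and its norm. Define
$$\bar\Phi(\varphi)=\mathbb E_S\Phi_{L_S}(\varphi),\qquad\mathcal J(\varphi)=\frac r7\,\mathbb E_SI_{L_S}(\varphi),\qquad y_i=\mathcal J(\ell_i).$$
By Theorem 3, $\mathcal J$ is linear and $|\mathcal J(\varphi)|\le\|\varphi\|_\infty$. Hence $\|y\|\le1$. Since $s_i=-7y_i/(rn)$, part 2 is the claim
$$\mathbb E\|\hat h-y\|^2\le16\varepsilon^2.$$

**Lemma 3.** *Let $\varphi$ be a perturbation with $\|\varphi\|_\infty\le1$, and let $\tau>0$. Let $\delta$ be the probability that an unperturbed run has $\max_{t\le T}|\varphi(\theta_t)|\ge\tau$. Then $\mathcal J(\varphi)\le\tau+2\sqrt\delta$.*

*Proof.* Fix $\tau'>\tau$. Choose a smooth $g$ with $g(t)=t$ on $[-\tau,\tau]$, $|g|\le\tau'$ and $0\le g'\le1$. Then $\mathcal J(g\circ\varphi)\le\tau'$.

The remainder $\psi=\varphi-g\circ\varphi$ satisfies $\|\psi\|_\infty\le1$ and vanishes on the open set $\{|\varphi|<\tau\}$. An unperturbed trajectory that stays in this set also solves (1) with any multiple of $\psi$ added to the loss. By pathwise uniqueness, $|\bar\Phi(wr\psi)-\bar\Phi(0)|\le2\delta$ for all real $w$.

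For $0<w\le1/2$, (3) now gives
$$7w|\mathcal J(\psi)|\le2\delta+14w^2.$$
Take $w=\sqrt\delta/2$, or let $w\to0$ if $\delta=0$. This shows $|\mathcal J(\psi)|\le2\sqrt\delta$. Finally let $\tau'\downarrow\tau$. ∎

**Lemma 4.** *Let $\mathcal H_j$ be the closed convex hull of $0$ and all the vectors $\pm\ell(\theta_t)$ along the first $j$ unperturbed runs. Let $D_j=\operatorname{dist}(y,\mathcal H_j)$. Then $\mathbb ED_j^2\le\sqrt{128/j}$.*

*Proof.* Condition on the first $j$ runs and suppose $D=D_j>0$. Note that $D\le1$. Let $h$ be the projection of $y$ onto $\mathcal H_j$, and let $e=(y-h)/D$. Since $0\in\mathcal H_j$, we have $\langle e,h\rangle\ge0$.

The perturbation $\varphi(\theta)=\langle e,\ell(\theta)\rangle$ has $\|\varphi\|_\infty\le1$. By linearity,
$$\mathcal J(\varphi)=\langle e,y\rangle=\langle e,h\rangle+D.$$
Apply Lemma 3 with $\tau=\langle e,h\rangle+D/2$. It shows that, with probability at least $D^2/16$, the next run provides a vector $h'\in\mathcal H_{j+1}$ with $\langle e,h'-h\rangle\ge D/2$.

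On that event, take $w=D^2/8$ and use $\|h'-h\|\le2$ to get
$$D_{j+1}^2\le\|y-h-w(h'-h)\|^2\le D^2-wD^2+4w^2=D^2-D^4/16.$$
In all cases $D_{j+1}\le D_j$. Put $a_j=\mathbb ED_j^2$. Jensen's inequality gives $a_{j+1}\le a_j-a_j^3/256$. So $a_{j+1}^{-2}\ge a_j^{-2}+1/128$ as long as $a_{j+1}>0$, which proves the lemma. ∎

**Part 2.** The map $\theta\mapsto\ell(\theta)$ is $G$-Lipschitz, so every loss vector visited in step 1 is within $\varepsilon$ of a saved one. Thus
$$\operatorname{dist}(y,\mathcal H)\le D_{M_0}+\varepsilon,$$
and $\mathbb ED_{M_0}^2\le\varepsilon^2$ by Lemma 4.

Condition on step 1 and let $\tilde y_i=\mathbb E[Y_j\mid i_j=i]$. By (4),
$$|\tilde y_i-y_i|\le10u^2/7\le\varepsilon/2.$$
Also $|Y_j|\le1/(7u)\le1/(2\sqrt\varepsilon)$. Define
$$\Delta=\sup_{h\in\mathcal H}\Big|\frac1{M_1}\sum_jY_jh_{i_j}-\langle\tilde y,h\rangle\Big|.$$
By linearity and symmetry, $\Delta$ is a maximum of $2N$ centered averages, one for each generator of $\mathcal H$. Hoeffding's lemma gives
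$$\mathbb E\Delta\le\frac1{2\sqrt\varepsilon}\sqrt{\frac{2\log(2N)}{M_1}}\le\frac{\varepsilon^2}4.$$

The objective in step 3 differs from $\|h-\tilde y\|^2-\|\tilde y\|^2$ by at most $2\Delta$. Hence $\|\hat h-\tilde y\|^2\le\operatorname{dist}(\tilde y,\mathcal H)^2+4\Delta$, and
$$\|\hat h-y\|\le2\|\tilde y-y\|+\operatorname{dist}(y,\mathcal H)+2\sqrt\Delta\le2\varepsilon+D_{M_0}+2\sqrt\Delta.$$
The right side has root mean square at most $4\varepsilon$, as required.

**Part 3.** Let $u_1=1/(rn)\le1/4$, and write $\partial_iF(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. Apply (3) at $L_S$, with the perturbation $\pm\ell_i/n$ that switches the status of $i$. This gives
$$|\partial_iF(S)+I_{L_S}(\ell_i)/n|\le14u_1^2,\qquad\text{so}\qquad|\mathbb E\,\partial_iF-s_i|\le14u_1^2.$$
For $i\ne j$, apply (3) at $L_{S\setminus\{i,j\}}$ to the deletions of $\{i\}$, $\{j\}$ and $\{i,j\}$. The linear terms cancel, and $|\partial_i\partial_jF|\le84u_1^2$.

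Expand $F$ in the orthonormal product basis of the biased cube, with coefficients $F_B$ for $B\subset[n]$. Then
$$\sum_{|B|\ge2}F_B^2\le\sum_{i<j}\ \sum_{B\ni i,j}F_B^2=q^2(1-q)^2\sum_{i<j}\mathbb E(\partial_i\partial_jF)^2\le Ck^2u_1^4.$$
By part 2, the degree-one terms contribute
$$q(1-q)\,\mathbb E\sum_i(\mathbb E_S\partial_iF-\hat s_i)^2\le Ck(\varepsilon^2u_1^2+u_1^4).$$
Adding the two bounds and using $k\ge1$ proves part 3.

**Part 1.** In an unperturbed run, $\theta_t$ stays within $G/\lambda$ of a stationary Ornstein–Uhlenbeck process with law $\pi$. The drift $b_t$ of (1) therefore satisfies
$$\mathbb E\|b_t\|\le2G+\sqrt{d\lambda/\beta}.$$
Let $\rho=\varepsilon/G$. Between consecutive checkpoints, the drift or the noise accounts for a displacement of at least $\rho/2$. On each such interval, with Brownian increment $\Delta W$,
$$1\le\frac2\rho\int\|b_t\|\,dt+\frac8{\beta\rho^2}\|\Delta W\|^2.$$
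The checkpoints are taken at stopping times, so the squared increments have expected sum at most $dT$. Thus
$$\mathbb EN\le M_0\Big(1+\frac{2T}\rho\big(2G+\sqrt{d\lambda/\beta}\big)+\frac{8dT}{\beta\rho^2}\Big).$$
The algorithm performs $M_0+2M_1$ runs, and $\mathbb E\log(2N)\le\log(2\,\mathbb EN)$. This proves part 1. ∎
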